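# A Short Proof of a Lower Bound on the VC Dimension of Unions of Concept Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Reyzin showed that unions of $k$ concepts from a class of VC dimension $d$ can shatter $\frac85kd$ points. We give a one-paragraph replacement for his case analysis, using a grid with two columns and pairing rows that carry the same labels. It yields $2(k-1)d$ points for all $k\ge2$ and all even $d$, which includes every instance of his bound. We also give a short proof of his example with line segments, and show that wider grids are asymptotically optimal when $k$ and $d/\log k$ are large.

## 1 Introduction

For a concept class $C$, write $T_k(C)=\{c_1\cup\dots\cup c_k : c_i\in C\}$. Let $f(k,d)$ be the largest VC dimension that $T_k(C)$ can have when $C$ has VC dimension $d$. Blumer et al. [1] prove that $f(k,d)\le 2dk\log_2 3k$.

Reyzin [11] proves that five line segments shatter a $4\times4$ grid, by examining the labelings with $0,1,\dots,16$ positive points with the help of eleven figures. Scaling this example gives his main theorem: $f(k,d)\ge\frac85kd$ when $k$ is a multiple of 5 and $d$ is even. Some restriction on $k$ and $d$ is necessary, since $f(1,d)=d$.

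The order $dk\log k$ was later shown to be correct, through probabilistic constructions by Eisenstat and Angluin [5] for $d\ge5$, and by Eisenstat [4] for $d\ge2$. Csikós, Mustafa and Kupavskii [3] obtain this order explicitly, using a family of boxes from [8] that goes back to Pach and Tardos [10]. The shortest account of that construction we know is by Kalmanovich and Kontorovich [7, Lemma 3.1]. It routes binary words through $\log_2k$ stages of switches and attaches a rectangle to each switch. These results are stronger than Reyzin's for large $k$, but their stated bounds do not give his base case $f(5,2)\ge16$.

In Section 2 we prove the whole of Reyzin's theorem, including that case, with no case analysis, randomness, recursion or geometry. Grouping equal rows of a matrix into rectangles is an idea of Lupanov [9] from circuit complexity; our contribution is its application to this problem. Sections 3 and 4 are supplements, and the main proof does not use them. The first recovers Reyzin's example with line segments, and the second considers grids with more columns.

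## 2 Lower Bounds on $f(k,d)$

We begin with the standard product construction, which is also used in [11]. Write $[n]=\{1,\dots,n\}$.

**Proposition 1.** *Let $C$ have VC dimension $d$ over a finite set $X$, and suppose $T_k(C)$ shatters $X$. Then $f(k,td)\ge t|X|$ for every integer $t\ge1$.*

*Proof.* Take $t$ disjoint copies of $(X,C)$, and let a concept of $C'$ be a union of one concept from each copy. A set is shattered by $C'$ exactly when its part in each copy is shattered, so $C'$ has VC dimension $td$. Given any subset $S$ of the $t|X|$ points, write its part in copy $i$ as $c_{i1}\cup\dots\cup c_{ik}$. Then $S$ is the union of the $k$ concepts $c_{1j}\cup\dots\cup c_{tj}$, $j\in[k]$. □

**Proposition 2.** *If $k\ge2$ and $d$ is even, then $f(k,d)\ge2(k-1)d$. In particular, $f(k,d)\ge\frac85kd$ for every $k\ge5$ and every even $d$.*

*Proof.* Let $X=[2k-2]\times[2]$ be a grid with $2k-2$ rows and two columns, and let
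$$C=\{A\times B \;:\; A\subseteq[2k-2],\ |A|\le2,\ B\subseteq[2]\}.$$

The class $C$ shatters a row. Three shattered points would have to lie in one concept, so they would be three corners of a $2\times2$ rectangle. But any product set containing the two opposite corners also contains the third. Hence $C$ has VC dimension 2.

Now let $S\subseteq X$. A row that meets $S$ does so in one of three patterns: $\{1\}$, $\{2\}$ or $\{1,2\}$. Pair off such rows with equal patterns for as long as possible. This produces $p$ pairs and leaves $s\le3$ single rows. The part of $S$ in each pair, or in each single row, is a concept, and
$$2(p+s)=(2p+s)+s\le(2k-2)+3=2k+1.$$
So $S$ is a union of $p+s\le k$ concepts. Since $\emptyset\in C$, we have $S\in T_k(C)$.

Thus $T_k(C)$ shatters all $4(k-1)$ points of $X$, and Proposition 1 with $t=d/2$ gives $f(k,d)\ge2(k-1)d$. Finally, $2(k-1)\ge\frac85k$ for $k\ge5$. □

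This completes the proof of the main theorem. For $k=5$ and $d=2$, the sixteen shattered points form an $8\times2$ grid.

## 3 The $4\times4$ Grid for $T_5(L)$

Let $L$ be the class of line segments in the plane. The bound on $f$ no longer needs Reyzin's example, but the example is of independent interest. A matching argument removes most of its cases.

**Proposition 3** (Reyzin [11]). *$T_5(L)$ shatters $G=\{0,1,2,3\}^2$.*

*Proof.* We use the balanced form of König's edge-coloring theorem [2, Section 6.3]: the edges of a bipartite graph of maximum degree at most $j$ can be partitioned into $j$ matchings, possibly empty, whose sizes differ by at most one. It implies the following, where residues are taken coordinatewise.

> $(*)$ Suppose $P\subseteq G$ has at most $2j$ points, with at most $j$ in each residue class modulo 2 and in each residue class modulo 3. Then $j$ segments can cover $P$ and no other point of $G$.

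To see this, regard each point of $P$ as an edge joining its class modulo 2 to its class modulo 3. Each of the $j$ matchings consists of at most two points. Two points in one matching are incongruent modulo 2 and modulo 3. Their coordinate differences are at most 3 in absolute value, hence coprime, so the segment joining them meets no other grid point. This proves $(*)$. No class has more than four points of $G$, so the condition on classes is automatic for $j\ge4$.

Fix $S\subseteq G$ and call the points of $G\setminus S$ *holes*. We must cover $S$ by at most five segments that avoid the holes. If $|S|\le10$, apply $(*)$ with $j=5$.

**Case $|S|=11$.** A *triple* is three consecutive points of a row, column or main diagonal. It suffices to find a triple in $S$, since $(*)$ covers the other eight points with four segments. Suppose there is none. The boundary of $G$ splits into four triples, so at most one of the five holes is among the four central points. Some main diagonal therefore has no central hole, and both its ends must be holes. Rows 0 and 3 then have at least two holes each, and rows 1 and 2 at least one each. This makes six holes, a contradiction.

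**Case $|S|=12$.** If some row or column has no hole, cover it and apply $(*)$ with $j=4$. Otherwise each row and column has exactly one hole. Let the holes of columns 1 and 2 lie in rows $a$ and $b$, respectively. Four horizontal segments cover all of $S$ except the first point of row $a$ and the last point of row $b$. Join these two points. Any grid point between them lies in column 1 or 2 and outside rows $a$ and $b$, so it is not a hole.

**Case $|S|\ge13$.** In each row, $S$ forms at most two runs of consecutive points. Call the row *split* if it forms two. A split row has a one-point run, and a hole in column 1 or 2. If at most one row is split, use one segment per run. If exactly two rows are split and they are adjacent, do the same, but let a one-point run from each share a segment. The same applies to columns.

We may thus assume that there are two nonadjacent split rows and two nonadjacent split columns. After reflections, these are row 0, column 0, a row of index at least 2, and a column of index at least 2. Row 0 and column 0 account for two distinct holes, neither a corner. The other split row and split column each need a hole outside row 0 and column 0. There are at most three holes, so they share this hole, and it must be $(2,2)$. Hence row 3 and column 3 have no holes, and two segments cover them. The other six points of $S$ lie in $\{0,1,2\}^2\setminus\{(2,2)\}$, where each residue class has at most three points. Apply $(*)$ with $j=3$. □

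## 4 Limitations of Two Columns, and Wider Grids

A concept in the class $C$ of Proposition 2 has at most four points, so that class and its products cannot give more than $2kd$. Adding columns removes this limit.

**Proposition 4.** *If $r\ge1$ is an integer with $r<d$ and $2^r<k$, then $f(k,d)\ge r(d-r)(k-2^r)$.*

*Proof.* Put $a=d-r$ and $X=[a(k-2^r)]\times[r]$. Let $C$ consist of the sets $A\times B\subseteq X$ with $|A|\le a$.

A shattered set $Y$ lies in one concept, so it meets at most $a$ rows. Each $y\in Y$ is the only point of $Y$ in its row or the only one in its column, since otherwise every product set containing $Y\setminus\{y\}$ would contain $y$. Hence $|Y|\le a+r=d$. Adding all subsets of $d$ new points as further concepts makes the VC dimension exactly $d$.

Given $S\subseteq X$, sort the rows by their $2^r$ possible patterns. Divide the rows of each pattern into groups of size $a$ and at most one smaller group. In total there are at most $k-2^r$ full groups and at most $2^r$ smaller ones. The part of $S$ in each group is a concept, so $T_k(C)$ shatters $X$. □

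**Proposition 5.** *If $k\to\infty$ and $d/\log k\to\infty$, then $f(k,d)=(1+o(1))\,kd\log_2k$.*

*Proof.* For the lower bound, take $r=\lfloor\log_2k-\log_2\log_2k\rfloor$ in Proposition 4. Then $r\sim\log_2k$, $r=o(d)$ and $2^r=o(k)$.

For the upper bound, let $m=f(k,d)\ge d$. By Sauer's lemma, a class of VC dimension $d$ induces at most $(em/d)^d$ labelings of $m$ points (see [1]), so $2^m\le(em/d)^{dk}$. Substituting $m\le2dk\log_23k$ on the right gives $m\le dk\log_2(2ek\log_23k)=(1+o(1))\,kd\log_2k$. □

## 5 Discussion

The constant $\frac85$ is the value at $k=5$ of the ratio $2-\frac2k$ obtained by pairing equal rows. Proposition 2 is not exact in general: unions of two and three lines in the plane shatter 5 and 9 points [6], where it gives 4 and 8. For fixed $d$, our bounds are only linear in $k$, so they do not replace the results of [3, 4, 5] in that range. They also do not determine the leading constant of $f(k,d)$ when $d=O(\log k)$.

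## 6 Acknowledgements

The problem and notation follow Reyzin [11]. His report mentions a non-geometric construction by Kevin Yuk-Lap Yip with ratio $\frac32$, but does not describe it. We have not seen that construction and cannot say whether it resembles Proposition 2 at $k=4$.
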